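# How to Learn when Every Agent Reacts Differently: Optimal Regret for Strategic Classification with Unknown Quadratic Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategic classification, the people being scored change their features in response to the deployed classifier. A spammer, for instance, rewrites a message to pass a filter, at a cost unknown to the filter's designer. In the online model of Dong, Roth, Schutzman, Waggoner and Wu, the learner sees each altered feature vector. Existing algorithms keep only the loss that this vector causes, and their regret grows with the dimension $d$. Here we determine what the whole vector is worth. For the logistic loss and a class of costs containing all agent-specific Mahalanobis costs, the minimax regret over $T$ rounds is $\min\{d\sqrt T,\,T^{5/6}\}$ up to logarithmic factors. The dimension-free rate is attained by *steered finite differences* (SteerFD), which estimates how responses change with the model and uses this estimate to choose its experiments. The lower bound holds already for i.i.d. agents.

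## 1 Introduction

A classifier that makes decisions about people gives them a reason to change their features. The study of this effect is known as *strategic classification* [HMPW16]. It is a leading example of performative distribution shift, in which the deployed model determines the data [PZMH20].

A learner rarely knows what it costs people to change. Dong et al. [DRSWW18] therefore introduced an online model in which each agent arrives once, with private features and a private cost. The learner sees only the label and the agent's best response. It competes with the best fixed classifier, accounting for how the agents would have responded to that classifier.

The resulting losses are convex, but their gradients are not observed. Dong et al. apply bandit convex optimization and obtain regret $O(\sqrt d\,T^{3/4})$. Substituting the best current bandit algorithm [BJLR26] gives $\tilde O(d^{3/2}\sqrt T)$. Both bounds are vacuous when $d\ge\sqrt T$, a common regime for text data. Against honest agents, in contrast, gradient descent has regret $O(\sqrt T)$ in every dimension. To our knowledge, it has not been known where the strategic problem lies between these extremes, even for quadratic costs.

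Our starting point is the performative gradient descent (PerfGD) method of Izzo, Ying and Zou [IYZ21]. They split the gradient into an observed part and a part caused by the population's reaction. They estimate the latter by taking finite differences of the *response* itself. Their method needs a parametric population and a batch of samples per deployment. We have neither, but our algorithm also isolates an observed part of the gradient and estimates the Jacobian of the response.

### 1.1 Our contributions

We work in the model of [DRSWW18], with its oblivious adversary, the logistic loss and classifiers in the unit ball. Costs are quadratic, or within a constant factor of quadratic in curvature.

- We give a polynomial-time algorithm with regret $O(T^{5/6}\log T)$ in every dimension.
- We give a variant with regret $O(d\sqrt T\log^2T)$.
- We prove that the smaller of these bounds is optimal up to logarithms for all $d\ge2$, even for i.i.d. agents with Mahalanobis costs.

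It follows that the dimension-free sample complexity of finding an $\varepsilon$-optimal classifier for an unknown population is $\tilde\Theta(\varepsilon^{-6})$. The lower bound applies to the full class of costs in [DRSWW18]. The upper bounds do not cover that whole class, or the hinge loss.

### 1.2 Related work

The closest work is [DRSWW18], whose bandit approach was extended to non-myopic agents in [HLNW22]. Other online models use the zero-one loss and agents who care only about their predicted label [CLP20, ABBN21]. For location families, the response matrix can be estimated by regression [MPZ21, JZM22]. There the population shares one matrix, whereas each of our agents has its own.

For general bandit convex optimization, regret of order $d^{4/3}\sqrt T$ is unavoidable [RH26]. That bound concerns arbitrary convex losses and scalar feedback, so it does not apply here. Losses whose Hessians are comparable across the domain, as ours are, were studied in [SSNH24] with a higher power of $d$ in the regret.

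Several of our tools come from earlier work. One-point derivative estimates go back to [FKM05], and the low-dimensional variant follows the barrier methods of [AHR08, HL14]. Within a subspace, SteerFD performs Gaussian exponential weights [HEK18, LG23]. The subspace is grown as in online PCA [KL15]. Cancelling bias by increasing a learning rate appears in [BLE17, ALNS17]. The lower bound concludes with Assouad's method as used in [Sha13], and its differential operator has the form of John's ultrahyperbolic operator [Joh38].

Section 2 describes the model and the limits of earlier algorithms. Section 3 presents SteerFD, and Section 4 states the guarantees. Section 5 gives two applications, and Section 6 lists open questions. The proofs of the main results are in the appendix.

## 2 Setup and notation

We use the following notation.

- $\Theta$ is the closed unit ball of $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, $\|v\|_A^2=v^\top Av$ and $\operatorname{sym}(A)=(A+A^\top)/2$.
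- Agent $t$ has features $x_t\in\mathbb R^d$, a label $y_t\in\{\pm1\}$ and a convex cost $f_t$ that is positively homogeneous of degree two.
- An agent with $y_t=1$ reports $\hat x_t=x_t$. An agent with $y_t=-1$ who faces $\theta$ maximizes $\langle\theta,x\rangle-f_t(x-x_t)$. The report is then $\hat x_t=x_t+\nabla f_t^*(\theta)$, where $f_t^*$ is the convex conjugate.
- We put $b_t=-y_tx_t$. We put $\phi_t=f_t^*$ if $y_t=-1$, and $\phi_t=0$ otherwise. The *signed response* is $z_t(\theta)=-y_t\hat x_t=b_t+\nabla\phi_t(\theta)$.
- The loss is $\mathcal L_t(\theta)=h(\langle\theta,z_t(\theta)\rangle)$, where $h(s)=\log(1+e^s)$.

The agents are fixed in advance. In round $t$ the learner deploys $\theta_t\in\Theta$ and observes $(\hat x_t,y_t)$. Its Stackelberg regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\mathcal L_t(\theta_t)-\min_{u\in\Theta}\sum_{t=1}^T\mathcal L_t(u).$$
By Euler's identity, the score $\langle\theta,z_t(\theta)\rangle$ equals $\langle b_t,\theta\rangle+2\phi_t(\theta)$. Hence $\mathcal L_t$ is convex, and
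$$\nabla\mathcal L_t(\theta)=2h'z_t(\theta)-h'b_t, \tag{1}$$
with $h'$ evaluated at the score.

### 2.1 Previous algorithms

Repeated gradient descent [PZMH20] treats the reported features as fixed and follows $h'z_t$. The algorithm of [DRSWW18] perturbs the classifier in a uniformly random direction. On strategic rounds, it estimates the gradient by multiplying that direction by the observed loss.

### 2.2 Why do previous algorithms fall short?

The first method is biased, as a version of the example in [IYZ21] shows. If every agent has $z(\theta)=\theta-e_1/2$, the loss is minimized at $e_1/4$, but $h'z$ vanishes at $e_1/2$. The regret is therefore linear.

The second method pays for exploring all $d$ directions, although the first term of (1) is observed.

One might try to estimate the remaining term $h'b_t$ directly. Deploying $0$ reveals $b_t$, and deploying $\theta$ reveals $h'$. However, no agent answers both queries, and the two factors may be correlated. Our lower bound exploits this correlation.

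## 3 General formulation of SteerFD

SteerFD uses the observed part of (1) in most directions. It takes finite differences only along the columns of a matrix $S$, which it learns from the responses.

### 3.1 Algorithm description

Set $p=T^{-1/6}$, $\eta=T^{-1/2}$ and $\gamma=T^{-5/6}$. Let $c_0$ and $\rho\le1/3$ be small constants.

The state consists of a center $\mu\in\mathbb R^d$, matrices $U,S\in\mathbb R^{d\times j}$ and a matrix $M\succeq0$ with $MU=0$. The columns of $U$ are orthonormal. Write $P=I-UU^\top$ and $H=2I-M$. Initially $\mu=0$, $M=0$ and $j=0$.

Given $g\in\mathbb R^j$, $\bar g\in\mathbb R^d$ and $D\in\mathbb R^{d\times j}$, the operation $\mathrm{Step}(g,\bar g,D)$ is
$$N=I+\eta\operatorname{sym}(S^\top D)-2\eta\gamma D^\top D,\qquad \tilde S=S-\gamma H^{-1}PD,$$
$$\mu\leftarrow\mu-\gamma H^{-1}P\bar g-\eta\tilde SN^{-1}g,\qquad S\leftarrow\tilde SN^{-1/2}.$$

Experiments are drawn as follows. Let $\Pi_1$ project $\mathbb R^j$ onto the span of $S^\top\mu$. Let $\Pi_2=I-\Pi_1$, $n_i=\operatorname{rank}\Pi_i$ and $\Gamma=1-|\mu|^2$. Draw independent $Y_1,Y_2$, with $Y_i$ uniform in the unit ball of the range of $\Pi_i$. Put $q_i=\frac{n_i+2}{2}(1-|Y_i|^2)$ and
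$$R=\rho\Big(\frac{\Pi_1}{p}+\frac{\Pi_2}{n_2+2}+\frac{\Pi_2S^\top S\Pi_2}{\Gamma}\Big)^{-1/2},$$
$$\xi=R(Y_1+Y_2),\qquad q=q_1q_2,\qquad s=R^{-1}\big((n_1+2)q_2Y_1+(n_2+2)q_1Y_2\big). \tag{2}$$

**Algorithm 1 (SteerFD).** In each round $t$:

1. While $|\mu|^2+\|S\|_F^2>1-p$, run $\mathrm{Step}(S^\top\mu,\mu,S)$.
2. With probability $p$, play a *baseline round*. Deploy $0$, observe $b_t$, and add $\eta Pb_tb_t^\top P$ to $M$. If $M$ now has a unit eigenvector $e$ with eigenvalue above $1/2$, append $e$ to both $U$ and $S$, and replace $M$ by $(I-ee^\top)M$.
3. Otherwise play a *regular round*. Deploy $\theta_t=\mu+S\xi$, observe $z=z_t(\theta_t)$, and run $\mathrm{Step}(g,\bar g,D)$ with
$$g=\mathcal L_t(\theta_t)\,s,\qquad \bar g=2qh'z,\qquad D=c_0(zs^\top+zz^\top S).$$

If $\lfloor2pT\rfloor$ baseline rounds have occurred, the algorithm halts and deploys $0$ thereafter.

### 3.2 Derivation

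The unobserved part of (1) points along $b_t$. When $|b_t|\le1$, at most $p^{-2}$ orthogonal directions can carry a mean square above $p^2$. Baseline rounds collect these directions in $U$, and the bias outside them costs about $p$ per round. If the collected directions can be handled at the linear bandit rate $p^{-2}\sqrt T$, then balancing this against $pT$ gives $T^{5/6}$.

The difficulty is to explore at that rate. The loss may curve sharply within the span of $U$ and yet be flat along a tilted subspace. Small perturbations are then too noisy, and large ones are too costly unless they follow the tilt.

One-point derivative estimates find this tilt. The matrix $zs^\top$ estimates the Jacobian of the response along $S$. Because agents optimize, the Jacobian is $\nabla^2\phi_t$, which together with $zz^\top$ describes the curvature of the loss. Step uses the estimate to turn $S$ toward flat directions and to shrink it in curved ones.

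## 4 Theoretical results

We make two assumptions, for a known constant $\kappa\ge1$.

1. The features satisfy $|x_t|\le1$.
2. For each strategic agent there is an unknown matrix $0\prec A_t\preceq I$ such that both $f_t-\frac12\|\cdot\|_{A_t^{-1}}^2$ and $\frac\kappa2\|\cdot\|_{A_t^{-1}}^2-f_t$ are convex.

The case $\kappa=1$ is the Mahalanobis cost, with response $x_t+A_t\theta$. The matrices $A_t$ may be unrelated and arbitrarily ill-conditioned. Put $A_t=0$ for honest agents, and let $Q_t=A_t+b_tb_t^\top$.

Constants $c,C>0$, including those in $O(\cdot)$, depend only on $\kappa$. Throughout, $T$ exceeds such a constant. We first describe the estimates of a regular round, with expectations conditional on the current state.

**Lemma 1.** *Suppose that $|\mu|^2+\|S\|_F^2\le1-p$ and $j\le4T^{1/3}$. Then $\theta_t\in\Theta$. The quantities $|g|$, $|\bar g|$ and $\|D\|_F$ are $O(T^{5/12})$ and have mean square $O(T^{1/3})$. With $\bar\nabla=\mathbb E[q\nabla\mathcal L_t(\theta_t)]$,*
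$$\mathbb Eg=S^\top\bar\nabla,\qquad \mathbb E\bar g=\bar\nabla+\bar hb_t,\qquad \mathbb ED=c_0WS,$$
*for some $\bar h\in[0,1]$ and some symmetric $W$ with $cQ_t\preceq W\preceq3Q_t$.*

These estimates give the dimension-free bound.

**Theorem 2.** *For suitable $c_0$ and $\rho$, SteerFD has $\mathrm{Reg}_T\le CT^{5/6}\log T$ in every dimension. Its expected running time is polynomial in $d$ and $T$.*

In low dimension there is no need to select a subspace, and the same Jacobian estimate gives a better rate.

**Theorem 3.** *For $d\le T^{1/3}$, the algorithm of Appendix D has $\mathrm{Reg}_T\le Cd\sqrt T\log^2T$.*

Neither bound can be improved by more than logarithmic factors.

**Theorem 4.** *Let $d\ge2$. For every learner there is a distribution over agents with $\kappa=1$ such that, on i.i.d. draws, the expected regret is at least*
$$c\,\min\{d\sqrt T,\,T^{5/6}\}/\log^4T.$$
*If $d\ge T^{1/3}+2$, there is also such a distribution on which the learner's final output has expected excess loss at least $cT^{-1/6}/\log^5T$.*

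The hard population correlates one feature with the off-diagonal entries of $A_t$. It correlates the other features, with the opposite sign, with a diagonal entry. These effects nearly cancel in the response $x_t+A_t\theta$. They do not cancel in the gradient, where $A_t\theta$ is counted twice.

**Corollary 5.** *For each fixed $\kappa\ge1$ and all $d\ge2$, the minimax regret is $\tilde\Theta(\min\{d\sqrt T,T^{5/6}\})$, both for oblivious sequences and for i.i.d. agents.*

## 5 Applying SteerFD

### 5.1 Asymmetric costs

Raising a feature may be harder than lowering it. Suppose that $f_t(v)=\frac12\sum_i c_{t,i}^{\pm}(B_tv)_i^2$, where the coefficient depends on the sign of $(B_tv)_i$. If $1\le c_{t,i}^\pm\le\kappa$ and $B_t^\top B_t\succeq I$, then Assumption 2 holds with $A_t=(B_t^\top B_t)^{-1}$. Theorems 2 and 3 therefore apply, although the responses are nonlinear.

### 5.2 Finding the performative optimum

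Let the agents be i.i.d., so that $\mathcal L=\mathbb E\mathcal L_t$ is the performative loss. By convexity, the average $\bar\theta$ of the models deployed by SteerFD satisfies
$$\mathbb E\mathcal L(\bar\theta)-\min_\Theta\mathcal L\le CT^{-1/6}\log T.$$
Together with the second part of Theorem 4, this shows that $\tilde\Theta(\varepsilon^{-6})$ agents are necessary and sufficient for excess loss $\varepsilon$ uniformly over the dimension.

## 6 Conclusion

We determined the minimax regret of logistic classification against agents with unknown quadratic costs. Observing the responses removes the dependence on dimension once $d$ exceeds $T^{1/3}$. It does not restore the $\sqrt T$ rate available against honest agents.

Our upper bounds use the fact that curvature measured at one classifier is valid, up to a constant, at every other. This fails for the hinge loss and for general homogeneous costs, and we do not settle those cases. Other parameter sets and the exact logarithmic factors are also of interest.

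## References

- [ABBN21] S. Ahmadi, H. Beyhaghi, A. Blum, K. Naggita. The strategic perceptron. EC 2021.
- [AHR08] J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. COLT 2008.
- [ALNS17] A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT 2017.
- [BJLR26] A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
- [BLE17] S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC 2017.
- [BV04] S. Boyd, L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.
- [CLP20] Y. Chen, Y. Liu, C. Podimata. Learning strategy-aware linear classifiers. NeurIPS 2020.
- [DRSWW18] J. Dong, A. Roth, Z. Schutzman, B. Waggoner, Z. S. Wu. Strategic classification from revealed preferences. EC 2018.
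- [FKM05] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA 2005.
- [HEK18] D. van der Hoeven, T. van Erven, W. Kotłowski. The many faces of exponential weights in online learning. COLT 2018.
- [HL14] E. Hazan, K. Levy. Bandit convex optimization: Towards tight bounds. NeurIPS 2014.
- [HLNW22] N. Haghtalab, T. Lykouris, S. Nietert, A. Wei. Learning in Stackelberg games with non-myopic agents. EC 2022.
- [HMPW16] M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. ITCS 2016.
- [IYZ21] Z. Izzo, L. Ying, J. Zou. How to learn when data reacts to your model: Performative gradient descent. ICML 2021.
- [Joh38] F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.*, 1938.
- [JZM22] M. Jagadeesan, T. Zrnic, C. Mendler-Dünner. Regret minimization with performative feedback. ICML 2022.
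- [KL15] Z. Karnin, E. Liberty. Online PCA with spectral bounds. COLT 2015.
- [LG23] T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. COLT 2023.
- [MPZ21] J. Miller, J. Perdomo, T. Zrnic. Outside the echo chamber: Optimizing the performative risk. ICML 2021.
- [PZMH20] J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML 2020.
- [RH26] N. Rajaraman, Y. Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652.
- [Sha13] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT 2013.
- [SSNH24] A. Suggala, Y. J. Sun, P. Netrapalli, E. Hazan. Second order methods for bandit optimization and control. COLT 2024.

## A Bounding the curvature of the loss

We drop the index $t$. By conjugate duality, Assumption 2 says that $\phi$ is $1$-smooth and $\kappa^{-1}$-strongly convex with respect to $\|\cdot\|_A$. Since $\nabla\phi(0)=0$,
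$$|\langle\nabla\phi(\theta),v\rangle|\le\|v\|_A\qquad(\theta\in\Theta,\ v\in\mathbb R^d). \tag{3}$$
Thus $|z|\le2$, and $\mathcal L$ is bounded and Lipschitz on $\Theta$ with absolute constants. Scores lie in $[-2,2]$, where $h'$ and $h''$ take values in $[0.1,1]$.

**Lemma 6.**

*(a) For $\theta,u\in\Theta$,*
$$c\|u-\theta\|_Q^2\le\mathcal L(u)-\mathcal L(\theta)-\langle\nabla\mathcal L(\theta),u-\theta\rangle\le C\|u-\theta\|_Q^2.$$

*(b) If $\kappa^{-1}A\preceq\bar A\preceq A$ and $\theta\in\Theta$, then $cQ\preceq\bar A+z(\theta)z(\theta)^\top\preceq3Q$.*

*(c) Let $\theta\in\Theta$ be random and let $q\ge0$ have mean one. Suppose that $\theta$ has mean $\mu$ and covariance at most $\Sigma$, both under its own law and under that law reweighted by $q$. Then for $u\in\Theta$,*
$$\mathbb E\mathcal L(\theta)-\mathcal L(u)\le\langle\mathbb E[q\nabla\mathcal L(\theta)],\mu-u\rangle-c\|u-\mu\|_Q^2+C\operatorname{tr}(Q\Sigma).$$

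*Proof.* (a) Put $\Delta=u-\theta$ and $r=2(\phi(u)-\phi(\theta)-\langle\nabla\phi(\theta),\Delta\rangle)$. Then $\kappa^{-1}\|\Delta\|_A^2\le r\le\|\Delta\|_A^2$. The score changes by $\langle b,\Delta\rangle+e$, where $e=2\langle\nabla\phi(\theta),\Delta\rangle+r$. By (3), $|e|\le4\|\Delta\|_A$.

By Taylor's theorem, the middle expression in (a) equals $h'r+\frac12h''(\langle b,\Delta\rangle+e)^2$, with $h''$ taken at an intermediate score. This is within constant factors of $\|\Delta\|_A^2+\langle b,\Delta\rangle^2$.

(b) By (3), $zz^\top\preceq2Q$ and $bb^\top\preceq2zz^\top+2A$.

(c) Apply the upper bound of (a) to the pair $(\theta,\mu)$ and the lower bound to $(\theta,u)$. Subtracting gives
$$\mathcal L(\mu)-\mathcal L(u)\le\langle\nabla\mathcal L(\theta),\mu-u\rangle-c\|u-\theta\|_Q^2+C\|\mu-\theta\|_Q^2.$$
Average with weight $q$ and use Jensen's inequality. Finally, (a) gives $\mathbb E\mathcal L(\theta)\le\mathcal L(\mu)+C\operatorname{tr}(Q\Sigma)$. ∎

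We fix $c_0$ so that $3c_0/2$ is at most the constant $c$ in part (c).

**Lemma 7.** *Let $Y$ be uniform in the unit ball of $\mathbb R^n$, and let $q=\frac{n+2}2(1-|Y|^2)$. Then $\mathbb Eq=1$, $\mathbb Eq^2\le2$ and $\mathbb E[qYY^\top]\preceq\mathbb E[YY^\top]=I/(n+2)$. For continuously differentiable $F$,*
$$(n+2)\,\mathbb E[F(Y)Y]=\mathbb E[q\nabla F(Y)].$$

*Proof.* The moments follow from $\mathbb E|Y|^m=n/(n+m)$ and rotational symmetry. The identity is integration by parts, since $\nabla q=-(n+2)Y$ and $q$ vanishes on the sphere. ∎

## B Proof of Lemma 1

We have $\Gamma\ge p+\|S\|_F^2$. Therefore $|SRY_1|\le\rho\sqrt p\,\|S\|_F\le\rho\Gamma/2$. By the definition of $R$, the vector $SRY_2$ is orthogonal to $\mu$ and has norm at most $\rho\sqrt\Gamma$. Hence
$$|\theta_t|^2\le|\mu|^2+\rho\Gamma+\tfrac94\rho^2\Gamma\le1.$$

The two blocks of $R^{-2}$ have traces at most $\rho^{-2}/p$ and $2\rho^{-2}$. Since $n_1\le1$, we get $q\le C(j+2)$ and $|s|\le C(j+2)/\sqrt p$. Lemma 7 gives $\mathbb Eq^2\le4$ and $\mathbb E|s|^2\le C(1/p+j)$. The size bounds follow.

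Lemma 7 also shows that $\xi$ is centered with covariance at most $\rho^2I$, with or without the weight $q$. Thus Lemma 6(c) applies with $\Sigma=\rho^2SS^\top$.

Applying Lemma 7 to $Y_1$ and $Y_2$ in turn gives $\mathbb E[F(\xi)s]=\mathbb E[q\nabla F(\xi)]$. Taking $F(\xi)=\mathcal L_t(\mu+S\xi)$ yields the formula for $\mathbb Eg$. Equation (1) yields the formula for $\mathbb E\bar g$, with $\bar h=\mathbb E[qh']$.

Taking for $F$ the coordinates of the response gives
$$\mathbb E[zs^\top]=\bar AS,\qquad \kappa^{-1}A_t\preceq\bar A\preceq A_t. \tag{4}$$
If $\phi_t$ is smooth, this holds with $\bar A=\mathbb E[q\nabla^2\phi_t]$. In general, mollify $\phi_t$. This preserves the Hessian bounds, and the gradients converge uniformly, so any limit point of the corresponding matrices satisfies (4). Set $W=\bar A+\mathbb E[zz^\top]$ and apply Lemma 6(b). ∎

## C Proof of Theorem 2

**Invariants.** A rank-one update pushes at most one eigenvalue of $M$ above $1/2$. Hence $\|M\|\le1/2$ between rounds, and $H\succeq I$ at all times. A baseline round adds at most $\eta$ to $\operatorname{tr}M$, and appending a column removes more than $1/2$. Thus $j\le4\eta pT=4T^{1/3}$.

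Step replaces $U^\top S$ by $U^\top SN^{-1/2}$. Appending a column preserves $\det U^\top S$, because $U^\top e=0$. So $U^\top S$ stays invertible, and every $u\in\mathbb R^d$ has a unique representation
$$u=\mu+S\omega+v,\qquad U^\top v=0.$$
Define the potential
$$\Psi=\frac{|\omega|^2+2\log|\det U^\top S|}{2\eta}+\frac{\|v\|_H^2}{2\gamma}.$$

**Lemma 8.** *If $\|S\|_F\le2$ and $\eta\|D\|_F\le1/8$, then Step is well defined and changes $\Psi$ by at most*
$$\langle\omega,g\rangle+\langle v,\bar g\rangle+\langle\tfrac12S\omega+v,D\omega\rangle-\tfrac12\operatorname{tr}(S^\top D)+4\eta\big(|g|^2+|\bar g|^2+\|D\|_F^2\big).$$

*Proof.* Since $\gamma\le\eta$, we have $\|N-I\|_F\le\frac94\eta\|D\|_F\le\frac12$. Substitution shows that the new coordinates of $u$ are
$$\omega'=N^{1/2}\omega+\eta N^{-1/2}g,\qquad v'=v+\gamma H^{-1}P(\bar g+D\omega).$$
Consequently,
$$\frac{\|v'\|_H^2-\|v\|_H^2}{2\gamma}\le\langle v,\bar g+D\omega\rangle+\gamma|\bar g|^2+\gamma|D\omega|^2,$$
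$$\frac{|\omega'|^2-|\omega|^2}{2\eta}\le\tfrac12\langle S\omega,D\omega\rangle-\gamma|D\omega|^2+\langle\omega,g\rangle+\eta|g|^2.$$
Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, the determinant term changes by
$$-\frac{\log\det N}{2\eta}\le-\tfrac12\operatorname{tr}(S^\top D)+\gamma\|D\|_F^2+3\eta\|D\|_F^2.$$
Add the three inequalities. The terms $\gamma|D\omega|^2$ cancel. ∎

We will also use that for $W\succeq0$,
$$\langle\tfrac12S\omega+v,WS\omega\rangle=\tfrac12\|u-\mu\|_W^2-\tfrac12\|v\|_W^2\le\tfrac12\|u-\mu\|_W^2. \tag{5}$$

**The comparator.** Let $u^*$ be the best classifier in hindsight. Let $\chi_1,\chi_2,\dots$ be independent random signs, used only in the analysis. Take
$$u=(1-2p)u^*+T^{-2}U(\chi_1,\dots,\chi_j)^\top.$$
This point changes only when a column is appended. It satisfies $|u|^2\le1-2p$ and $|u-u^*|\le3p$.

Let $\bar\Psi$ be the average of $\Psi$ over the signs. Initially $\bar\Psi\le1/\gamma$. If $\sigma_1,\dots,\sigma_j$ are the singular values of $U^\top S$, then at all times
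$$\bar\Psi\ge\frac1{2\eta}\sum_{i=1}^j\big(T^{-4}\sigma_i^{-2}+\log\sigma_i^2\big)\ge-\frac{2j\log T}{\eta}\ge-8T^{5/6}\log T. \tag{6}$$

**The loop in line 1.** Put $m=|\mu|^2+\|S\|_F^2$, so that $m\le1$ after the loop. A baseline round increases $m$ by at most $1$. By Lemma 1, a regular round increases it by $O(\eta T^{5/12})=o(1)$. Thus $m\le2$ on entering the loop.

Within the loop $N\succeq I$. With the contraction $K=I-\gamma H^{-1}P$, the update is
$$\mu\leftarrow K(I-\eta SN^{-1}S^\top)\mu,\qquad S\leftarrow KSN^{-1/2}.$$
Hence $m$ does not increase. By Lemma 8 and (5) with $W=I$, an iteration changes $\Psi$ by at most
$$\tfrac12(|u|^2-m)+C\eta\le-p/4.$$
By (6), the loop terminates.

**Regular rounds.** Lemmas 1 and 8 and (5) give
$$\mathbb E\Delta\Psi\le\langle\bar\nabla,u-\mu\rangle+|\langle b_t,v\rangle|+\frac{c_0}2\|u-\mu\|_W^2-\frac{c_0}2\operatorname{tr}(S^\top WS)+C\eta T^{1/3}.$$
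Add the inequality of Lemma 6(c) with $\Sigma=\rho^2SS^\top$. The gradient terms cancel. The terms quadratic in $u-\mu$ have nonpositive sum by the choice of $c_0$. The trace terms have nonpositive sum if $\rho$ is a small enough constant. Since $\eta T^{1/3}=p$,
$$\mathbb E[\mathcal L_t(\theta_t)-\mathcal L_t(u)+\Delta\Psi]\le|\langle b_t,v\rangle|+Cp. \tag{7}$$

**Baseline rounds.** The regret of such a round is $O(1)$. Updating $M$ changes $\Psi$ by
$$-\frac{\eta}{2\gamma}\langle b_t,v\rangle^2=-\frac{\langle b_t,v\rangle^2}{2p^2}. \tag{8}$$
If $e$ is appended, then $\omega$ gains the coordinate $\langle v,e\rangle+T^{-2}\chi_{j+1}$, and $v$ loses its component along $e$. As $e$ is an eigenvector of $H\succeq I$, the further change in $\bar\Psi$ is at most
$$\mathbb E_\chi\Big[\frac{\langle v,e\rangle^2+T^{-4}}{2\eta}-\frac{\langle v,e\rangle^2}{2\gamma}\Big]\le T^{-3}.$$

**Summation.** Weight the two kinds of round by $1-p$ and $p$. Since $|x|-x^2/(2p)\le p/2$, the gain (8) absorbs the bias in (7). Replacing $u$ by $u^*$ costs $O(p)$. So, conditionally on the past, every round before halting satisfies
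$$\mathbb E[\mathcal L_t(\theta_t)-\mathcal L_t(u^*)+\Delta\bar\Psi]\le Cp.$$
By Chernoff's bound, the algorithm halts with probability at most $e^{-pT/4}$. Summing and using (6) gives
$$\mathrm{Reg}_T\le1/\gamma+8T^{5/6}\log T+CpT\le CT^{5/6}\log T.$$
Keeping the decrease of $p/4$ per loop iteration in this sum, and using that the regret is at least $-CT$, bounds the expected number of iterations by $CT/p$. ∎

## D The low-dimensional algorithm and proof of Theorem 3

In this section, set $p=d/\sqrt T$ and $\lambda=C_0d\sqrt T\log T$ for a large constant $C_0$. Start from
$$F_1(\theta)=-\lambda\log(1-|\theta|^2)+\tfrac\lambda2|\theta|^2.$$
In round $t$, let $\mu_t=\arg\min F_t$ and $B_t=\nabla^2F_t(\mu_t)$. Draw $Y$ uniformly from $\Theta$.

- With probability $p$, play a *Jacobian round*. Deploy $Y$, observe $z$, and set $g_t=0$ and $\hat W_t=p^{-1}\big((d+2)\operatorname{sym}(zY^\top)+zz^\top\big)$.
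- Otherwise deploy $\theta_t=\mu_t+\sqrt\lambda B_t^{-1/2}Y$. Set $\hat W_t=0$ and $g_t=\frac{(d+2)\mathcal L_t(\theta_t)}{(1-p)\sqrt\lambda}B_t^{1/2}Y$.

Then put $F_{t+1}=F_t+\ell_t$, where
$$\ell_t(\theta)=\langle g_t,\theta-\mu_t\rangle+\tfrac{c_0}2(\theta-\mu_t)^\top\hat W_t(\theta-\mu_t).$$
If $V_{t+1}=\lambda I+c_0\sum_{i\le t}\hat W_i$ is not positive semidefinite, halt and deploy $0$ thereafter.

**Concentration.** Define $\hat W_t$ for all rounds, whether or not the algorithm has halted. These matrices are independent. As in (4), their means satisfy $cQ_t\preceq W_t\preceq3Q_t$.

Fix a unit vector $v$ and let $Z_t=v^\top\hat W_tv$. Then $|Z_t|\le Cd/p$. Since $\langle z,v\rangle^2\le2\|v\|_{Q_t}^2$ and $\mathbb E\langle Y,v\rangle^2=1/(d+2)$, we also have $\mathbb EZ_t^2\le(Cd/p)\,\mathbb EZ_t$. By Bernstein's inequality, with probability at least $1-\delta$,
$$\sum_{i<t}Z_i\ge\frac12\sum_{i<t}\mathbb EZ_i-\frac{Cd}p\log\frac1\delta.$$
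Take a union bound over $t$ and over a $T^{-2}$-net of the sphere with at most $(3T^2)^d$ points. The additive error is $Cd^2\log T/p=Cd\sqrt T\log T$. For large $C_0$, it follows that with probability at least $1-1/T$,
$$V_t\succeq\frac12\Big(\lambda I+c_0\sum_{i<t}W_i\Big)\qquad\text{for all }t\le T+1.$$
On this event the algorithm never halts. Moreover $B_t\succeq V_t$ and $W_t\preceq6I$, so telescoping the log-determinant of the right side gives
$$\sum_t\operatorname{tr}(Q_tB_t^{-1})\le Cd\log T. \tag{9}$$

**Stability.** Before halting, $F_t/\lambda$ is a self-concordant barrier plus a convex quadratic, so it is self-concordant. We use two standard facts about such functions. The unit Dikin ellipsoid lies in the domain [AHR08], which gives $\theta_t\in\Theta$. If the Newton decrement at a point is at most $0.68$, the value there exceeds the minimum by at most the squared decrement [BV04, §9.6.3].

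A Jacobian round changes neither the minimizer nor the minimum. In other rounds, the decrement of $F_{t+1}/\lambda$ at $\mu_t$ is $\|g_t\|_{B_t^{-1}}/\sqrt\lambda\le Cd/\lambda$. Since $\ell_t(\mu_t)=0$, we get $\min F_{t+1}\ge\min F_t-Cd^2/\lambda$. For $u=(1-1/T)u^*$, summing over the rounds before halting gives
$$-\sum_t\ell_t(u)\le F_1(u)+CTd^2/\lambda\le C\lambda\log T.$$

**Regret.** Lemmas 6(c) and 7 show that, conditionally on the past,
$$\mathbb E\mathcal L_t(\theta_t)-\mathcal L_t(u)\le-\mathbb E\ell_t(u)+\frac{C\lambda}d\operatorname{tr}(Q_tB_t^{-1})+Cp.$$
The failure event contributes $O(1)$ to the sum. Indeed, it has probability at most $1/T$, we always have $B_t\succeq2\lambda I$, and a round that causes halting has $|\ell_t(u)|\le C\sqrt T$. With (9), we obtain
$$\mathrm{Reg}_T\le C(\lambda\log T+pT)\le Cd\sqrt T\log^2T.\qquad∎$$

## E Proof of Theorem 4

Notation in this section is local, and constants are absolute.

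### E.1 The populations

Choose $1\le k\le d-1$, and put $\nu=k^{-1/2}$ and $\epsilon=c_1/\log T$ for a small constant $c_1$. We work in dimension $k+1$ and write $\theta=(\theta_0,\theta')$. In any further coordinates, take zero features and $A=I$. Using those coordinates raises the loss and reveals nothing, so they can be ignored.

Under the base law, let $\alpha,\beta,\sigma,a$ be independent and uniform on $[-4,-2]$, $[2,4]$, $[1,3]$ and $[1,2]$ respectively. Given these, draw independent $G\sim\mathcal N(0,I_k)$ and $X\sim\mathcal N(0,\sigma I_k)$. The *raw agent* has label $-1$ and
$$x=\epsilon\begin{pmatrix}\alpha\\ \nu X\end{pmatrix},\qquad A=\epsilon\begin{pmatrix}\beta&\nu G^\top\\ \nu G&a\nu^2GG^\top+\nu I\end{pmatrix}.$$
With $\tau=\nu\langle G,\theta'\rangle$, we have $\theta^\top A\theta\ge\epsilon(\theta_0^2+(\theta_0+\tau)^2+\nu|\theta'|^2)$. Hence $A\succeq\epsilon\nu I$.

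By Gaussian tail bounds, $|x|\le1$ and $A\preceq I$ except with probability $T^{-40}$. The *actual agent* is the raw agent, replaced by $(x,A)=(0,I)$ when these bounds fail.

We now tilt the base law. Let $\psi(t)=\frac{15}8(1-t^2)^2$, and put
$$\psi_1=\psi(\alpha+3),\quad\psi_2=\psi(\beta-3),\quad\psi_3=\psi(\sigma-2),\quad\psi_*=\psi_1\psi_2\psi_3.$$
Each $\psi_i$ has mean one. Let $w=28-18a$, so that $\mathbb Ew=1$ and $\mathbb E[aw]=0$. Define
$$\Xi=w\psi_3\big(\psi_1\psi_2'X/\sigma-\psi_1'\psi_2G\big)\in\mathbb R^k.$$
For smooth $F$ whose derivatives have polynomial growth, integration by parts gives
$$\mathbb E[\Xi F]=\mathbb E\big[w\psi_*(\partial_\alpha\nabla_G-\partial_\beta\nabla_X)F\big]. \tag{10}$$

For $|u|=\delta$, let $\Xi_u=\langle u,\Xi\rangle\mathbf 1\{|\langle u,\Xi\rangle|\le1/2\}$. This has mean zero by the symmetry $(G,X)\mapsto(-G,-X)$. Population $u$ has density $1+\Xi_u$ with respect to the base law.

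Our choices will satisfy $k\le T$ and $T^{-1}\le\delta\le C/\log T$. Since $\langle u,\Xi\rangle$ is sub-Gaussian with scale $C\delta$,
$$\|\Xi_u-\langle u,\Xi\rangle\|_{L^2}\le T^{-10}. \tag{11}$$

### E.2 The information in one response

**Lemma 9.** *Let $z$ be the response of a raw agent to $\theta\in\Theta$. Under the base law,*
$$\mathbb E\big|\mathbb E[\Xi\mid z]\big|^2\le C|\theta'|^2/k.$$

*Proof.* By rotational symmetry, assume $\theta'=|\theta'|e_1$. Put $\zeta=\nu|\theta'|$, so that $\tau=\zeta G_1$, and put $s=\theta_0+a\zeta G_1$. Observing $z$ is equivalent to observing $\alpha+\theta_0\beta+\zeta G_1$ and $X+sG$. Define
$$O=\big(\alpha+\theta_0\beta+\zeta G_1,\ \ X_1+sG_1,\ \ \sigma+s^2\big),\qquad Y=\frac{X_{-1}+sG_{-1}}{\sqrt{O_3}},$$
where the subscript $-1$ omits the first coordinate. The response is a function of $(O,Y)$, so it suffices to bound the conditional expectation given $(O,Y)$.

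The vector $Y$ is standard Gaussian and independent of $\Lambda=(\alpha,\beta,\sigma,a,G_1,X_1)$. Given $(\Lambda,Y)$, the means of $G_{-1}$ and $X_{-1}/\sigma$ are $sY/\sqrt{O_3}$ and $Y/\sqrt{O_3}$. Therefore
$$\mathbb E[\Xi_1\mid O,Y]=\mathbb E[\Xi_1\mid O],\qquad \mathbb E[\Xi_{-1}\mid O,Y]=\frac{Y}{\sqrt{O_3}}\,\mathbb E[\Upsilon\mid O], \tag{12}$$
where $\Upsilon=w\psi_3(\psi_1\psi_2'-s\psi_1'\psi_2)$.

Let $F$ be smooth and compactly supported on $\mathbb R^3$, with $\mathbb EF(O)^2\le1$. Subscripts on $F$ denote partial derivatives. We claim that for any function $Z$ of $(\beta,a,G_1)$,
$$\big|\mathbb E[\psi_*ZF_{1i}(O)]\big|\le C\|Z\|_{L^2}\qquad(i=1,2,3). \tag{13}$$
Indeed, given $(\beta,a,G_1)$, the vector $O$ is a translate of $(\alpha,X_1,\sigma)$. Move both derivatives onto $\psi_1\psi_3\varphi_\sigma(X_1)$, where $\varphi_\sigma$ is the $\mathcal N(0,\sigma)$ density. There are no boundary terms, because $\psi$ and $\psi'$ vanish at $\pm1$. The resulting derivative is at most $C(1+X_1^2)\varphi_\sigma(X_1)$ in absolute value. Cauchy–Schwarz proves (13).

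Next, compute
$$\partial_\beta O=(\theta_0,0,0),\qquad \partial_{G_1}O=(\zeta,\ \theta_0+2a\zeta G_1,\ 2a\zeta s),\qquad \partial_aO=\zeta\,(0,\ G_1^2,\ 2sG_1).$$
In (10) the two terms $\theta_0F_{12}$ cancel, leaving
$$\mathbb E[\Xi_1F]=\zeta\,\mathbb E\big[w\psi_*(F_{11}+2aG_1F_{12}+2asF_{13})\big].$$
By (13), this is at most $C\zeta$ in absolute value.

Integrating by parts in $\alpha$ and $\beta$ gives
$$\mathbb E[\Upsilon F]=\mathbb E[w\psi_*(s-\theta_0)F_1]=\zeta\,\mathbb E[aw\,\psi_*G_1F_1].$$
The function $\Omega(a)=\int_1^at(28-18t)\,dt$ vanishes at both $a=1$ and $a=2$. So one more integration by parts, in $a$, gives
$$\mathbb E[\Upsilon F]=-\zeta^2\,\mathbb E\big[\Omega\psi_*G_1(G_1^2F_{12}+2sG_1F_{13})\big].$$
By (13), this is at most $C\zeta^2$ in absolute value.

By density of the test functions, $\mathbb E[\Xi_1\mid O]$ and $\mathbb E[\Upsilon\mid O]$ have $L^2$ norms at most $C\zeta$ and $C\zeta^2$. Since $O_3\ge1$, (12) gives the bound $C(\zeta^2+k\zeta^4)\le C|\theta'|^2/k$. ∎

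### E.3 The location of the optimum

Let $L_u$ be the expected loss of an actual agent from population $u$, and let $L_0$ be that under the base law. Write $\theta_u$ for the minimizer of $L_u$ over $\Theta$. Lemma 6(a) and $A\succeq\epsilon\nu I$ give
$$L_u(\theta)-L_u(\theta_u)\ge c\epsilon\nu|\theta-\theta_u|^2. \tag{14}$$

**Lemma 10.** *We have $\theta_u'=ru/\delta$, where $r$ is the same for all $u$ of norm $\delta$ and $c\epsilon\delta\le|r|\le C\epsilon\delta$.*

*Proof.* The form of $\theta_u'$ follows from uniqueness of the minimizer and the orthogonal symmetry of the construction.

By (11) and Cauchy–Schwarz, removing both truncations changes expected losses by $O(T^{-10})$. This is negligible compared with $\nu\epsilon^3\delta^2$, and we omit it below. The score of a raw agent is
$$\epsilon\big(\alpha\theta_0+\beta\theta_0^2+\nu\langle X,\theta'\rangle+2\theta_0\tau+a\tau^2+\nu|\theta'|^2\big).$$
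Apply (10) to the loss. Since $h''(t)=\frac14+O(|t|)$,
$$L_u(\theta)-L_0(\theta)=\nu\epsilon^2\,\mathbb E\big[w\psi_*h''\theta_0(\theta_0+2a\tau)\big]\langle u,\theta'\rangle=\nu\epsilon^2\Big(\frac{\theta_0^2}4+O(\epsilon)\Big)\langle u,\theta'\rangle.$$
We also have
$$c\epsilon\nu|\theta'|^2\le L_0(\theta_0,\theta')-L_0(\theta_0,0)\le C\epsilon\nu|\theta'|^2.$$
The lower bound holds because $L_0$ is strongly convex and even in $\theta'$. For the upper bound, condition on $(\alpha,\beta)$. The change in score then has mean and mean square at most $C\epsilon\nu|\theta'|^2$, and Taylor's theorem applies.

Since $L_0(t,0)=\log2+\frac32\epsilon(t^2-t)+O(\epsilon^2)$, its minimum $L^\circ$ over $|t|\le1$ is attained at $t^\circ=\frac12+O(\sqrt\epsilon)$. Evaluating $L_u$ at $(t^\circ,-c'\epsilon u)$ for a small constant $c'$ gives
$$L_u(\theta_u)\le L^\circ-c\nu\epsilon^3\delta^2.$$
In the other direction,
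$$L_u(\theta_u)\ge L^\circ+c\epsilon\nu r^2-C\nu\epsilon^2\delta|r|.$$
Together these give $r^2+\epsilon^2\delta^2\le C\epsilon\delta|r|$, which proves both bounds. ∎

### E.4 Completing the proof

Draw $u$ uniformly from $\{\pm\delta/\sqrt k\}^k$, and let $u^i$ be $u$ with coordinate $i$ flipped. We may run the learner on raw agents, since this changes its transcript with probability at most $2T^{-39}$.

Under population $u$, the response has density $1+\mathbb E[\Xi_u\mid z]\ge1/2$ with respect to its base law. Bound the KL divergence by the $\chi^2$ divergence and use (11). The divergence between the responses under $u$ and $u^i$ is then at most
$$\frac{C\delta^2}{k}\,\mathbb E\big(\mathbb E[\Xi_i\mid z]\big)^2+CT^{-20}.$$
By the chain rule and Lemma 9, the divergence between transcripts, averaged over $u$ and $i$, satisfies
$$\overline{\mathrm{KL}}\le\frac{C\delta^2}{k^3}\,\mathbb E\sum_{t=1}^T|\theta_t'|^2+CT^{-19}. \tag{15}$$

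If $\overline{\mathrm{KL}}\le1/2$, Pinsker's inequality bounds the average total variation distance by $1/2$. Any estimate $\hat\theta$ computed from the transcript then has the wrong sign in at least a quarter of the coordinates of $\theta_u'$ on average. Hence
$$\mathbb E|\hat\theta'-\theta_u'|^2\ge r^2/4. \tag{16}$$

For the regret bound, take
$$k=\min\{d-1,\ \lfloor T^{1/3}/\log^2T\rfloor\},\qquad \delta^2=\frac{c_2k^{3/2}}{\epsilon\sqrt T}.$$
Then $T^{-1}\le\delta\le C/\log T$, as required. Suppose that $\mathbb E\sum_t|\theta_t'-\theta_u'|^2<Tr^2/4$. Then $\mathbb E\sum_t|\theta_t'|^2\le3Tr^2$, so (15) and Lemma 10 give $\overline{\mathrm{KL}}\le Cc_2^2+o(1)$. For small $c_2$, (16) applies to every $\theta_t$, which is a contradiction. By (14), the expected regret is therefore at least
$$c\epsilon\nu Tr^2\ge c\epsilon^3\nu\delta^2T\ge c\epsilon^2k\sqrt T\ge\frac{c\min\{d\sqrt T,\,T^{5/6}\}}{\log^4T}.$$

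For the final output, take $k=\lceil T^{1/3}\rceil$ and $\delta=1/\log T$. Since $|\theta_t'|\le1$, (15) gives $\overline{\mathrm{KL}}=o(1)$. By (14) and (16), the expected excess loss is at least $c\epsilon^3\nu\delta^2\ge cT^{-1/6}/\log^5T$.

Both bounds hold on average over $u$, so each holds for some population. ∎
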